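\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\br}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Exploiting Negative Curvature without a Lipschitz Hessian:\\ Upper and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of the Hessian must be Lipschitz continuous for negative curvature to be exploitable. We consider $C^2$ functions that are bounded below and have Lipschitz gradients. We assume that the Hessian is Lipschitz only after its eigenvalues are capped at $(1-\theta)\min\{0,\lambda\}$, where $\lambda$ is the leftmost eigenvalue and $\theta\in[0,1]$. For $\theta>0$, a cubic model remains valid for short steps along exact leftmost eigenvectors. Consequently, a fixed-stepsize version of the dynamic method of Curtis and Robinson reaches $(\epsilon_g,\epsilon_H)$-second-order stationarity in $O(\epsilon_g^{-2}+\theta^{-2}\epsilon_H^{-3})$ iterations. In sufficiently high dimension, no deterministic or randomized algorithm can improve the second term. For $\theta=0$, where only the negative part of $\lambda$ is Lipschitz, no dimension-free bound exists. At fixed small tolerances in dimension $n$, deterministic algorithms need $\Omega(n)$ evaluations and randomized algorithms need $\Omega(\sqrt n/\log^{9/2}n)$, even with exact Hessians. The problem is nonetheless solvable with $O(n^{5/2})$ evaluations in expectation.

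\medskip\noindent\textbf{Keywords:} nonconvex optimization, negative curvature, second-order methods, oracle complexity, lower bounds

\noindent\textbf{Mathematics Subject Classification:} 49M37, 65K05, 68Q25, 90C26, 90C60
\end{abstract}

\section{Introduction}

Curtis and Robinson~\cite{CR} proposed choosing between a descent step and a negative curvature step by comparing two upper-bounding models of the objective. A quadratic model is justified by Lipschitz continuity of the gradient, and a cubic model by Lipschitz continuity of the Hessian. They showed that at most $O(\epsilon_g^{-2})$ iterates have a gradient norm above $\epsilon_g$, and at most $O(\epsilon_H^{-3})$ have a Hessian eigenvalue below $-\epsilon_H$. Neither bound involves the dimension.

The two assumptions are not alike. To make the gradient small, one assumes that the gradient is Lipschitz. To make one eigenvalue nearly nonnegative, one assumes that an entire matrix is Lipschitz. This excludes even many smooth convex functions, on which no negative curvature step is ever taken. Moreover, unlike cubic regularization, the method in~\cite{CR} uses its cubic model only along directions $d$ satisfying
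\begin{equation}\label{eq:cone}
d^T\nabla^2f(x)d\le\gamma\lambda(x)\|d\|^2<0,
\end{equation}
where $\lambda(x)$ is the leftmost eigenvalue of $\nabla^2f(x)$ and $\gamma\in(0,1]$. This suggests assuming continuity only for the part of the spectrum below $\gamma\lambda(x)$.

It is not clear that this suffices. The leftmost eigenvector turns as $x$ moves, so a straight step acquires components in the rest of the spectrum, where the curvature may increase abruptly. The purpose of this paper is to determine how far the assumption can be weakened in this way. We find that a dimension-free guarantee survives for every $\gamma<1$, with an unavoidable factor $(1-\gamma)^{-2}$. At $\gamma=1$ it gives way to a polynomial dependence on the dimension.

\subsection{Contributions}

Write $\theta=1-\gamma$. Let $L$ be a Lipschitz constant of the gradient, $\sigma$ a Lipschitz constant of the capped Hessian defined in \eqref{eq:cap} below, and $\Delta$ a bound on the initial optimality gap. Define
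\[
Q:=\sigma^2\Delta\,\epsilon_H^{-3}.
\]
Our algorithms are given $(L,\sigma,\theta)$. Our lower bounds allow arbitrary local information about $f$, and require the tolerances to be small in the sense of \eqref{eq:regime}.

\begin{itemize}
\item For $\theta>0$, we prove that a cubic model is valid along an exact leftmost eigenvector up to a distance proportional to $\theta|\lambda|/\sigma$, regardless of the rest of the spectrum; see \S\ref{sec:model}. This yields a bound of $O(L\Delta\epsilon_g^{-2}+Q/\theta^2)$ iterations; see \S\ref{sec:dynamic}. In particular, it suffices that the negative part of the Hessian be Lipschitz.

\item We prove that the term $Q/\theta^2$ is optimal up to an absolute constant; see \S\ref{sec:lower}. This holds for deterministic algorithms once the dimension $n$ is of order $Q/\theta^2$, and for randomized algorithms when $n$ is exponentially larger. For $\theta=0$, the same construction shows that deterministic algorithms need $\Omega(n)$ evaluations.

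\item For $\theta=0$, we replace the eigenvector step by a randomly tilted proximal step. The resulting method needs $O(L\Delta\epsilon_g^{-2}+n^{5/2}Q\sqrt{L/\epsilon_H})$ evaluations in expectation; see \S\ref{sec:tilt}.

\item For $\theta=0$ and $n/\log n$ at least a constant multiple of $Q$, we prove that every randomized algorithm needs $\Omega(\sqrt{nQ}/\log^{9/2}n)$ evaluations; see \S\ref{sec:chain}. Thus, a polynomial dependence on $n$ is both necessary and sufficient. We do not determine its exponent.
\end{itemize}

\subsection{Prior Related Work}

With a Lipschitz Hessian, $O(\epsilon_H^{-3})$ bounds are known for cubic regularization and trust region methods~\cite{NP,CGT} and for line search methods~\cite{RW}, in addition to the method in~\cite{CR}. Arjevani et al.~\cite{ACDFSS} proved a matching lower bound for zero-respecting algorithms, and Chen et al.~\cite{Chen} proved one for randomized algorithms. Under the same assumption, randomized gradient methods have only a polylogarithmic dependence on $n$~\cite{Jin}. Dimension-dependent lower bounds are known when the Hessian is accessed through products with vectors: a logarithmic one for eigenvector approximation~\cite{SER}, and a linear one for deterministic escape from a saddle point~\cite{DJSB}. The latter is the closest precedent for our $\Omega(n)$ bound. Both of these obstructions disappear when the full Hessian is available, whereas ours do not.

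Recent relaxations of the Lipschitz assumption make it local or let its constant grow with the gradient~\cite{GJT,FMT}. These still control the whole Hessian. At the other extreme, Guan and So~\cite{GS} proved impossibility results for deterministic methods and a Goldstein-type notion of second-order stationarity when only the gradient is Lipschitz. We are not aware of earlier complexity bounds under continuity of only the left end of the spectrum.

Several of our tools have classical origins. Lemma~\ref{lem:model} is a quantitative relative of the theorem of Hartman and Nirenberg~\cite{HN} that the null directions of a Hessian of constant rank integrate to flat leaves. Lemma~\ref{lem:tilt} uses linear perturbations in the manner of Jensen's lemma~\cite{Jensen}. The lower bounds use resisting oracles~\cite{NY}, locally flat pieces that hide directions from the oracle~\cite{WS,AH}, and randomly rotated chains~\cite{WS,CDHS}. The new difficulty is to hide directions of strong negative curvature while keeping the left end of the spectrum Lipschitz.

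\section{Continuity in a Spectral Window}\label{sec:window}

Consider the minimization of a twice continuously differentiable $f:\R^n\to\R$. Let $g:=\nabla f$, $H:=\nabla^2f$, $\lambda(x):=\lambda_{\min}(H(x))$, and $(t)_-:=\min\{0,t\}$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For a symmetric matrix $A$ and a scalar $\eta$, let $A\wedge\eta$ be obtained by replacing each eigenvalue $\alpha$ of $A$ with $\min\{\alpha,\eta\}$. For $\theta\in[0,1]$, the \emph{capped Hessian} is
\begin{equation}\label{eq:cap}
H_\theta(x):=H(x)\wedge\big((1-\theta)(\lambda(x))_-\big).
\end{equation}
Thus, $H_1$ is the negative part of $H$, while $H_0=(\lambda)_-I$. Given positive $(L,\sigma,\Delta)$, let $\Fcal_\theta$ be the class of functions such that, for all $x,x'\in\R^n$,
\[
\|H(x)\|\le L,\qquad \|H_\theta(x)-H_\theta(x')\|\le\sigma\|x-x'\|,\qquad f(0)-\inf f\le\Delta.
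\]
The leftmost eigenvalue of $H_\theta$ is $(\lambda)_-$. Hence $(\lambda)_-$ is $\sigma$-Lipschitz and $\Fcal_\theta\subseteq\Fcal_0$. We call $x$ an \emph{$(\epsilon_g,\epsilon_H)$-stationary point} if $\|g(x)\|\le\epsilon_g$ and $\lambda(x)\ge-\epsilon_H$.

The condition on $H_\theta$ holds for all $\theta$ if $f$ is convex, or if $H$ is $(\sigma/2)$-Lipschitz in the Frobenius norm. A Hessian that is $\sigma$-Lipschitz in the spectral norm satisfies it for $\theta=0$; for $\theta>0$, the constant may grow with $n$~\cite{Kato}. For another example, let $f(X)=\Phi(XX^T)$ with $X\in\R^{p\times(p+1)}$ and $\Phi$ convex and $C^2$. Testing directions $ab^T$ with $Xb=0$ shows that $\lambda(X)=2\lambda_{\min}(\nabla\Phi(XX^T))$. This is Lipschitz on bounded sets even when $H$ is not.

\subsection{Upper-Bounding Model}\label{sec:model}

We first recover the cubic model. The proof joins the two ends of the step by the curve along which the gradient of a convexified objective varies linearly. On this curve, the symmetry of third derivatives compensates for the missing bound on their size.

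\begin{lemma}\label{lem:model}
Let $f\in\Fcal_\theta$ with $\theta\in(0,1]$. Suppose that $\lambda:=\lambda(x)<0$ and let $v$ be a corresponding unit eigenvector. Then, for $0\le s\le\theta|\lambda|/(44\sigma)$,
\begin{equation}\label{eq:model}
\big|f(x+sv)-f(x)-s\,g(x)^Tv-\tfrac12\lambda s^2\big|\le\tfrac{44}{3}\sigma s^3.
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega:=\theta|\lambda|$ and $b:=\omega/\sigma$, and define
\[
h(z):=\frac{f(x+bz)-f(x)-b\,g(x)^Tz}{\omega b^2}+\frac{|\lambda|+\omega}{2\omega}\|z\|^2,
\qquad
\eta(z):=\frac{(1-\theta)(\lambda(x+bz))_-+|\lambda|+\omega}{\omega}.
\]
Let $B:=\nabla^2h$ and $\bar B:=B\wedge\eta$. Then $\bar B$ and $\eta$ are $1$-Lipschitz, $B(0)v=v$, and $\eta(0)=2$. We work on the ball $\|z\|\le\frac14$, where $B\succeq\bar B\succeq\frac34I$ and $\|\bar B\|\le\frac94$. Define
\[
X:=(\eta I-\bar B)v\qquad\text{and}\qquad Y:=BX.
\]
Since $X$ lies in the span of eigenvectors of $B$ with eigenvalues below $\eta$, we have $Y=\bar BX$. Also, $X(0)=Y(0)=v$. The field $X$ is $2$-Lipschitz with $\|X\|\le\frac32$, so $Y$ is Lipschitz with constant $\frac32+2\cdot\frac94=6$.

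We claim that $S:=B\,DX-DY$ is symmetric almost everywhere, where $D$ denotes the Jacobian. For smooth $h$ and $X$, the matrix $B\,DX-D(BX)$ has entries $-\sum_k(\partial_{ijk}h)X_k$, so it is symmetric. Apply this to mollifications of $h$ and $X$ and pass to the limit in the sense of distributions. This is valid because the mollifications of $B$ and $X$ converge locally uniformly and those of $DX$ converge locally in $L^1$.

The symmetric matrix $B^{-1/2}SB^{-1/2}$ is similar to $B^{-1}S=DX-B^{-1}DY$, whose norm is at most $2+8$. Hence $|u^TSu|\le10u^TBu$ for all $u$. Since $|u^TDYu|\le8u^TBu$, we obtain, almost everywhere,
\begin{equation}\label{eq:relative}
|u^TB\,DX\,u|\le18\,u^TBu\quad\text{for all }u\in\R^n.
\end{equation}
The map $\nabla h$ is a $C^1$ diffeomorphism from the open ball onto an open set $\Omega$. Let $Z$ be its inverse. For a fixed vector $q$, consider the locally Lipschitz functions
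\begin{equation}\label{eq:monotone}
p\mapsto18\,q^TZ(p)\pm q^TX(Z(p)).
\end{equation}
By \eqref{eq:relative} with $u=B^{-1}q$, their derivatives in the direction $q$ are nonnegative almost everywhere. By Fubini's theorem and continuity, they are nondecreasing along every segment in $\Omega$ with direction $q$.

Now fix $t\in(0,\frac1{44}]$, and let $q:=\nabla h(tv)$ and $a:=q^Tv>0$. Suppose for the moment that $a\le3t$. For $\tau\in[0,1]$, let $z(\tau)$ minimize $h(z)-\tau q^Tz$ over the closed ball. Then $z(0)=0$ and $z(1)=tv$, and comparing optimal values shows that $q^Tz(\tau)$ is nondecreasing. Therefore,
\[
\tfrac38\|z(\tau)\|^2\le h(z(\tau))\le\tau q^Tz(\tau)\le at\le3t^2.
\]
Thus $z(\tau)$ is interior to the ball, $z(\tau)=Z(\tau q)$, and $B\dot z=q$. Monotonicity of \eqref{eq:monotone} gives
\[
|q^TX(z(\tau))-a|\le18\,q^Tz(\tau)\le18at.
\]
On the other hand, $q^TX=\dot z^TY$ and $\int_0^1\dot z^Tv\,d\tau=t$, so
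\[
\Big|\int_0^1q^TX\,d\tau-t\Big|
\le6\int_0^1\|z\|\|\dot z\|\,d\tau
\le3\Big(\int_0^1\|\dot z\|\,d\tau\Big)^2
\le4\int_0^1\dot z^TB\dot z\,d\tau=4at.
\]
Together, these yield $|a-t|\le22at\le a/2$, so $a\le2t$.

We have shown that $a/t\le3$ implies $a/t\le2$. Since $a/t$ is continuous in $t$ and tends to $1$ as $t\to0$, it follows that $a\le2t$ and $|a-t|\le44t^2$ on all of $(0,\frac1{44}]$. With $s=bt$, this reads
\[
|v^T(g(x+sv)-g(x))-\lambda s|\le44\sigma s^2,
\]
and integration gives \eqref{eq:model}.
\end{proof}

One cannot replace $v$ by an arbitrary direction satisfying \eqref{eq:cone}. For example, let $f(x)=\cos x_1+\phi(x_2)$, where $\phi$ is even and convex, $\phi''(0)=0$, and $\phi''$ increases to $2$ within a very short interval. Then $H_1$ is $1$-Lipschitz and $d=(1,1)$ satisfies \eqref{eq:cone} at the origin with $\gamma=\frac12$. However, the decrease available along $d$ vanishes with the length of the interval.

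\subsection{Dynamic Method}\label{sec:dynamic}

Algorithm~\ref{alg:dynamic} follows the rule in~\cite{CR} of taking the step with the larger guaranteed reduction. It uses fixed stepsizes, which keep the negative curvature step within the range of Lemma~\ref{lem:model}. We write $\lambda_k:=\lambda(x_k)$.

\begin{algorithm}[ht]
\caption{Dynamic Method with Fixed Stepsizes}\label{alg:dynamic}
\begin{algorithmic}[1]
\Require $x_1=0$
\For{$k=1,2,\dots$}
\State set $s_k\gets-g(x_k)/L$ and $d_k\gets0$
\If{$\lambda_k<0$}
\State set $d_k$ to a leftmost eigenvector with $g(x_k)^Td_k\le0$ and $\|d_k\|=\theta|\lambda_k|/(44\sigma)$
\EndIf
\State \textbf{if} $s_k=d_k=0$ \textbf{then return} $x_k$
\State \textbf{if} $\frac1{2L}\|g(x_k)\|^2\ge\frac16|\lambda_k|\|d_k\|^2$ \textbf{then} $x_{k+1}\gets x_k+s_k$ \textbf{else} $x_{k+1}\gets x_k+d_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:dynamic}
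Let $f\in\Fcal_\theta$ with $\theta\in(0,1]$. For all positive $\epsilon_g$ and $\epsilon_H$, the iterates of Algorithm~\ref{alg:dynamic} satisfy
\[
|\{k:\|g(x_k)\|>\epsilon_g\}|\le2L\Delta\epsilon_g^{-2}
\qquad\text{and}\qquad
|\{k:\lambda_k<-\epsilon_H\}|\le6\cdot44^2\,Q/\theta^2.
\]
\end{theorem}

\begin{proof}
The step $s_k$ reduces $f$ by at least $\|g(x_k)\|^2/(2L)$. By Lemma~\ref{lem:model}, the step $d_k$ reduces it by at least $(\frac12-\frac\theta3)|\lambda_k|\|d_k\|^2\ge\frac16|\lambda_k|\|d_k\|^2$. Hence,
\[
f(x_k)-f(x_{k+1})\ge\max\Big\{\frac{\|g(x_k)\|^2}{2L},\ \frac{\theta^2|(\lambda_k)_-|^3}{6\cdot44^2\sigma^2}\Big\}.
\]
The left-hand sides sum to at most $\Delta$, which gives both bounds.
\end{proof}

\subsection{Lower Bound}\label{sec:lower}

For our lower bounds, an algorithm is any measurable rule that generates points $x_1,x_2,\dots$ from the oracle's answers at previous points and, if it is randomized, from a random seed. Its output counts as one of these points. The oracle may be any \emph{local} oracle, meaning that its answer at $x$ is the same for two functions that agree near $x$. In particular, it may return $f(x)$ and every derivative that exists at $x$. The algorithm may know all parameters of the problem.

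Throughout, $C$ denotes an absolute constant that may change from line to line. We assume that
\begin{equation}\label{eq:regime}
L\ge C_*\epsilon_H,\qquad Q\ge C_*,\qquad\text{and}\qquad\epsilon_g\le\tfrac14\sqrt{\epsilon_H\Delta},
\end{equation}
where $C_*$ is a sufficiently large absolute constant. Likewise, $c_*>0$ is a sufficiently small absolute constant.

Our two constructions share an outer shell. Fix a smooth even function $\zeta:\R\to[0,1]$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[-\frac12,\frac12]$, and vanishes outside $(-1,1)$. Let $R\ge1$, and call $F\in C^2(\R^n)$ a \emph{core} if
\[
F(0)=0,\qquad\nabla F(0)=0,\qquad\|\nabla^2F\|\le2.
\]
Let $\chi(x):=\zeta(\|x\|/(4R))$. Since $|F(x)|\le\|x\|^2$ and $\|\nabla F(x)\|\le2\|x\|$, there is an absolute constant $C_0$ such that $\|\nabla^2(\chi F)\|\le C_0$. Let
\[
\kappa(x):=(C_0+1)\big(1-\zeta(\|x\|/(2R))\big),
\]
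and let $\Theta$ be the radial function with $\Theta(0)=0$ and $\nabla\Theta(x)=\kappa(x)x$. Then $\nabla^2\Theta=\kappa I+\beta xx^T$, where $0\le\beta(x)\le C/R^2$, and both $\kappa$ and $\beta xx^T$ are $C$-Lipschitz. Define
\begin{equation}\label{eq:shell}
f:=\Theta+\chi F\qquad\text{and}\qquad A(x):=\nabla^2F(x)+I+\beta(x)xx^T.
\end{equation}
On the ball $\mathbb B:=\{x:\|x\|\le2R\}$, we have $H=(\kappa-1)I+A$.

\begin{lemma}\label{lem:shell}
The function $f$ in \eqref{eq:shell} satisfies $\|H\|\le C$ and $f(0)-\inf f\le4R^2$, and $H_\theta(x)=0$ whenever $\|x\|\ge2R$. If $\lambda_{\min}(A)\le\frac14$ on $\mathbb B$, then every $(\frac R4,\frac14)$-stationary point $x$ lies in $\mathbb B$ and satisfies
\begin{equation}\label{eq:necessary}
x^T\nabla F(x)<-\tfrac R4\|x\|.
\end{equation}
\end{lemma}

\begin{proof}
The bound on $H$ follows from the construction. If $\|x\|\ge2R$, then $H(x)\succeq I$ and $\|g(x)\|\ge(C_0+1)\|x\|-C_0\|x\|\ge2R$. Since $f$ is coercive, its minimum is attained in $\mathbb B$, where $f\ge F\ge-4R^2$. An $(\frac R4,\frac14)$-stationary point therefore lies in $\mathbb B$. It has $\kappa(x)\ge\frac12$, and hence $\|x\|>R$. Thus, $x^T\nabla F(x)=x^Tg(x)-\kappa(x)\|x\|^2<(\frac R4-\frac R2)\|x\|$.
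\end{proof}

Suppose that $g$ and $H_\theta$ are Lipschitz with an absolute constant $C_1$, independent of $R$. Set
\begin{equation}\label{eq:scale}
b:=\frac{4C_1\epsilon_H}{\sigma},\qquad R:=\frac{\sqrt Q}{16C_1},\qquad\tilde f(x):=4\epsilon_Hb^2f(x/b).
\end{equation}
Then $16\epsilon_Hb^2R^2=\Delta$ and $\epsilon_HbR=\frac14\sqrt{\epsilon_H\Delta}$. Under \eqref{eq:regime}, it follows that $R\ge1$ and $\tilde f\in\Fcal_\theta$. Moreover, if $x$ is $(\epsilon_g,\epsilon_H)$-stationary for $\tilde f$, then $x/b$ is $(\frac R4,\frac14)$-stationary for $f$. It therefore suffices to work with $f$.

Our first core contains many directions in which negative curvature lasts only for a distance of order $\vartheta\in(0,1]$. Let $W(0)=W'(0)=0$ and $W''=w$, where
\[
w(t):=\begin{cases}
0&\text{if }0\le t\le\vartheta,\\
t-\vartheta&\text{if }\vartheta\le t\le4\vartheta,\\
\min\{3,\ 3\vartheta\exp((t-4\vartheta)/\vartheta^{3/2})\}&\text{if }t\ge4\vartheta.
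\end{cases}
\]
Since $\sqrt\vartheta\log(1/\vartheta)<1$, we have $w(t)=3$ for $t\ge5\vartheta$. Hence $W'(t)\ge t-5\vartheta$ for all $t\ge0$. Given subspaces $\R^n=V_0\supset V_1\supset\dots\supset V_m$ with $\dim V_m\ge2$, let $P_j$ be the orthogonal projector onto $V_j$, let $E_j:=P_{j-1}-P_j$, and define
\begin{equation}\label{eq:core1}
F(x):=-\tfrac12\|x\|^2+\sum_{j=1}^mW(\|E_jx\|).
\end{equation}

\begin{lemma}\label{lem:core1}
The function \eqref{eq:core1} is a core, and $\lambda_{\min}(A)=0$ on $\mathbb B$. If $0\le\theta\le\vartheta$, then the capped Hessian $H_\theta$ of the resulting $f$ is $C$-Lipschitz.
\end{lemma}

\begin{proof}
Write $t_j:=\|E_jx\|$, $e_j:=E_jx/t_j$, $\bar w(t):=W'(t)/t$, and $J:=\{j:t_j\ge\vartheta\}$. The terms with $j\notin J$ vanish near $x$, and
\[
A(x)=\sum_{j\in J}\Big(w(t_j)e_je_j^T+\bar w(t_j)(E_j-e_je_j^T)\Big)+\beta xx^T.
\]
Since $w$ and $\bar w$ take values in $[0,3]$, the function $F$ is a core and $A\succeq0$. Any vector in $V_m$ orthogonal to $x$ is in the kernel of $A$, so $\lambda_{\min}(A)=0$.

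It follows that $H_\theta=(\kappa-1)I+A\wedge\eta$ on $\mathbb B$, where $\eta=(1-\theta)(\kappa-1)_--(\kappa-1)$ is $C$-Lipschitz and at most $\vartheta$. The matrix $A\wedge\eta$ is $1$-Lipschitz in $\eta$ and equals $\eta I$ for $\eta\le0$. Since $H_\theta$ vanishes outside the interior of $\mathbb B$, it suffices to prove the following for fixed $\eta\in[0,\vartheta]$ and $x\in\mathbb B$:
\begin{equation}\label{eq:goal}
\|A(x')\wedge\eta-A(x)\wedge\eta\|\le C\|x'-x\|\quad\text{for all $x'\in\mathbb B$ close enough to $x$.}
\end{equation}

For each $j\in J$, rotate $E_jx'$ onto the ray through $e_j$ by a plane rotation in the range of $E_j$. The product $O$ of these rotations satisfies
\[
\|O-I\|\le2\|x'-x\|/\vartheta,\qquad\|Ox'-x\|\le\|x'-x\|,\qquad A(Ox')=OA(x')O^T.
\]
Since $\|A\wedge\eta\|\le\vartheta$, replacing $x'$ by $Ox'$ changes $A(x')\wedge\eta$ by at most $4\|x'-x\|$. We may thus assume that $E_jx'=t_j'e_j$ for all $j\in J$.

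Let $\Tcal$ be the sum of the ranges of $E_j-e_je_j^T$ over $j\in J$. It is orthogonal to $x$ and $x'$ and invariant under both matrices. On $\Tcal$, inequality \eqref{eq:goal} holds because $\bar w$ is $1$-Lipschitz on $[0,4\vartheta]$ and exceeds $\vartheta$ afterward.

Let $A$ and $A'$ now denote the restrictions of $A(x)$ and $A(x')$ to $\Tcal^\perp$. Let $\Pi$ and $\Pi'$ be their spectral projectors for eigenvalues at most $\eta$. For eigenpairs $(\alpha,\xi)$ of $A$ and $(\alpha',\xi')$ of $A'$,
\[
\xi^T(A\wedge\eta-A'\wedge\eta)\xi'=(\min\{\alpha,\eta\}-\min\{\alpha',\eta\})\,\xi^T\xi'.
\]
This is at most $|\xi^T(A-A')\xi'|$ in absolute value, and it vanishes if both eigenvalues exceed $\eta$. Therefore,
\begin{equation}\label{eq:frob}
\|A\wedge\eta-A'\wedge\eta\|_F\le\|\Pi(A-A')\|_F+\|(A-A')\Pi'\|_F.
\end{equation}
The difference $A-A'$ equals $\sum_{j\in J}(w(t_j)-w(t_j'))e_je_j^T$ plus a matrix of rank at most two and norm at most $C\|x-x'\|$. Since $\sum_j|t_j-t_j'|^2\le\|x-x'\|^2$, it remains to show that
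\begin{equation}\label{eq:each}
|w(t_j)-w(t_j')|\,(\|\Pi e_j\|+\|\Pi'e_j\|)\le C|t_j-t_j'|.
\end{equation}
This is clear if $t_j\notin[4\vartheta,5\vartheta]$. Otherwise, $w(t_j)\ge3\vartheta$ and, for $x'$ close to $x$,
\[
|w(t_j)-w(t_j')|\le2w(t_j)\vartheta^{-3/2}|t_j-t_j'|.
\]
From $\beta\Pi xx^T\Pi\preceq\Pi A\Pi\preceq\vartheta I$, we have $\beta\|\Pi x\|\le\sqrt{\beta\vartheta}$. Applying $\Pi$ to $Ae_j=w(t_j)e_j+\beta t_jx$ then gives
\[
(w(t_j)-\vartheta)\|\Pi e_j\|\le t_j\sqrt{\beta\vartheta}\le C\vartheta^{3/2}.
\]
Hence $\|\Pi e_j\|\le C\vartheta^{3/2}/w(t_j)$. The same bound holds for $\Pi'$ once $w(t_j')\ge\frac23w(t_j)$ and $t_j'\le6\vartheta$. This proves \eqref{eq:each}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\theta\in[0,1]$, suppose that \eqref{eq:regime} holds, and let $m$ be a positive integer with $\theta^2m\le c_*Q$.
\begin{enumerate}
\item[(a)] If $n\ge m+2$, then for every deterministic algorithm there is a function in $\Fcal_\theta$ for which none of $x_1,\dots,x_m$ is $(\epsilon_g,\epsilon_H)$-stationary.
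\item[(b)] If $n\ge(C_*m(m+Q))^m$, then for every randomized algorithm there is a function in $\Fcal_\theta$ for which this happens with probability at least $\frac34$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the core \eqref{eq:core1} with $R$ from \eqref{eq:scale} and $\vartheta:=\min\{1,R/(20\sqrt{m+1})\}$. For small $c_*$, we have $\vartheta\ge\theta$, so Lemma~\ref{lem:core1} applies. If $\|P_mx\|<\vartheta$, then
\[
x^T\nabla F(x)=-\|P_mx\|^2+\sum_{j=1}^mt_j(W'(t_j)-t_j)\ge-5\vartheta\sqrt{m+1}\,\|x\|\ge-\tfrac R4\|x\|.
\]
By Lemma~\ref{lem:shell}, such a point is not $(\frac R4,\frac14)$-stationary.

Let $f_k$ be defined like $f$, but with only the first $k$ terms of the sum in \eqref{eq:core1}. It depends only on $V_1,\dots,V_k$. Run the algorithm, answering its $k$th point according to $f_k$, so that $x_k$ depends only on $V_1,\dots,V_{k-1}$ and the seed. Suppose that
\begin{equation}\label{eq:hidden}
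\|x_k\|>4R\quad\text{or}\quad\|P_kx_k\|<\vartheta\qquad\text{for each }k\le m.
\end{equation}
Then $f_k=f$ near $x_k$ for each $k$, so this is also the run on $f$. None of its first $m$ points is $(\frac R4,\frac14)$-stationary.

For (a), choose $V_k$ as a hyperplane in $V_{k-1}$ orthogonal to $x_k$. Then \eqref{eq:hidden} holds and $\dim V_m=n-m\ge2$.

For (b), let $K:=\lceil64mR^2/\vartheta^2\rceil\le Cm(m+Q)$, so that $n\ge2K^m$. Choose $V_k$ uniformly among the subspaces of $V_{k-1}$ of dimension $2K^{m-k}$. If $\|x_k\|\le4R$, then the conditional expectation of $\|P_kx_k\|^2$ is at most $16R^2/K$. By Markov's inequality, \eqref{eq:hidden} fails with probability at most $16mR^2/(K\vartheta^2)\le\frac14$. Averaging yields a fixed choice of subspaces with the stated property.
\end{proof}

For $\theta>0$ and sufficiently large $n$, Theorems~\ref{thm:dynamic} and~\ref{thm:lower} determine the complexity to be $\Theta(Q/\theta^2)$ whenever \eqref{eq:regime} holds and $L\Delta\epsilon_g^{-2}\le Q/\theta^2$. This includes all sufficiently small $\epsilon_g=\epsilon_H$. We do not claim that the term $\epsilon_g^{-2}$ is optimal.

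\section{Continuity of the Leftmost Eigenvalue}\label{sec:eigenvalue}

We now turn to $\Fcal_0$, where the only second-order quantity assumed to be Lipschitz is the stationarity measure $(\lambda)_-$. Here, a leftmost eigenvector may offer an arbitrarily small decrease, as \eqref{eq:core1} shows when $\vartheta\to0$. Theorem~\ref{thm:lower}(a) applies with $m=n-2$, but part (b) leaves room for a randomized method with a polylogarithmic dependence on $n$. We show that a polynomial dependence is achievable, and then that it is necessary.

\subsection{Randomized Method}\label{sec:tilt}

Adding a proximal term with weight slightly above $|\lambda_k|$ makes the objective convex near $x_k$, but with a nearly singular Hessian at every nearby point. A random linear perturbation is then likely to move its minimizer to the boundary of a small ball. When $\lambda_k<0$, let
\[
\mu_k:=\frac{|\lambda_k|}{48n},\qquad\ell_k:=\frac{\mu_k}{\sigma},\qquad\tau_k:=6n\mu_k\ell_k=\tfrac18|\lambda_k|\ell_k,
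\]
and, for a vector $p_k$ with $\|p_k\|\le\tau_k$, consider the subproblem
\begin{equation}\label{eq:sub}
\min_{\|d\|\le\ell_k}\ q_k(d):=f(x_k+d)-f(x_k)+\tfrac12(|\lambda_k|+2\mu_k)\|d\|^2-p_k^Td.
\end{equation}
Since $(\lambda)_-$ is $\sigma$-Lipschitz and $\mu_k<|\lambda_k|\le L$, throughout the feasible set we have
\begin{equation}\label{eq:pinch}
\mu_k\le\lambda_{\min}(\nabla^2q_k)\le3\mu_k\qquad\text{and}\qquad\|\nabla^2q_k\|\le3L.
\end{equation}

\begin{algorithm}[ht]
\caption{Randomly Tilted Proximal Method}\label{alg:tilt}
\begin{algorithmic}[1]
\Require $x_1=0$ and positive tolerances $(\epsilon_g,\epsilon_H)$
\For{$k=1,2,\dots$}
\If{$\|g(x_k)\|>\epsilon_g$}
\State set $x_{k+1}\gets x_k-g(x_k)/L$
\ElsIf{$\lambda_k\ge-\epsilon_H$}
\State \textbf{return} $x_k$
\Else
\State draw $p_k$ uniformly from the ball of radius $\tau_k$ centered at the origin
\State compute a feasible $d_k$ for \eqref{eq:sub} with objective error at most $\mu_k\ell_k^2/32$
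\State \textbf{if} $\|d_k\|\ge\frac34\ell_k$ \textbf{then} $x_{k+1}\gets x_k+d_k$ \textbf{else} $x_{k+1}\gets x_k$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:tilt}
Let $f\in\Fcal_0$. Conditioned on the past, each step $d_k$ in Algorithm~\ref{alg:tilt} is accepted with probability at least $\frac12$. An accepted step reduces $f$ by at least $\frac18|\lambda_k|\ell_k^2$.
\end{lemma}

\begin{proof}
Drop the index $k$, and let $d^*(p)$ be the solution of \eqref{eq:sub}. By \eqref{eq:pinch}, $d^*$ is $(1/\mu)$-Lipschitz and is the gradient of a convex conjugate function. Its divergence is therefore nonnegative almost everywhere. On the open set where $\|d^*(p)\|<\ell$, its Jacobian is $(\nabla^2q(d^*(p)))^{-1}$, whose trace is at least $1/(3\mu)$. The divergence theorem on the ball of radius $\tau$ gives
\[
\frac{\mathbb P[\|d^*(p)\|<\ell]}{3\mu}\le\mathbb E[\operatorname{div}d^*(p)]\le\frac{n\ell}{\tau}=\frac1{6\mu}.
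\]
Thus $\|d^*(p)\|=\ell$ with probability at least $\frac12$. Strong convexity gives $\|d-d^*(p)\|\le\ell/4$, so the step is then accepted. Finally, since $q(0)=0$, we have $q(d)\le\mu\ell^2/32$. For an accepted step, this yields
\[
f(x+d)-f(x)\le-\tfrac9{32}(|\lambda|+2\mu)\ell^2+\tau\ell+\tfrac1{32}\mu\ell^2\le-\tfrac18|\lambda|\ell^2.\qedhere
\]
\end{proof}

To solve \eqref{eq:sub}, we use the accelerated method in \cite[Theorem~2]{Nes}. For a convex function with an $L'$-Lipschitz gradient on a ball of radius $\ell$, it evaluates gradients only in the ball. After $N$ evaluations, it returns a feasible point with objective error at most $2L'\ell^2/N^2$.

\begin{theorem}\label{thm:tilt}
For $f\in\Fcal_0$, Algorithm~\ref{alg:tilt} returns an $(\epsilon_g,\epsilon_H)$-stationary point with probability one. The expected number of iterations is at most $1+2L\Delta\epsilon_g^{-2}+192^2n^2Q$, and the expected number of evaluations of $g$ and $\lambda$ is
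\[
O\big(1+L\Delta\epsilon_g^{-2}+n^{5/2}Q\sqrt{L/\epsilon_H}\big).
\]
\end{theorem}

\begin{proof}
The objective never increases, so there are at most $2L\Delta\epsilon_g^{-2}$ gradient steps. By Lemma~\ref{lem:tilt}, at most $8\cdot48^2n^2Q$ steps $d_k$ are accepted, and the expected number attempted is at most twice this bound. By \eqref{eq:pinch}, each subproblem needs at most $\lceil96\sqrt{nL/|\lambda_k|}\rceil$ gradients, where $\epsilon_H<|\lambda_k|\le L$.
\end{proof}

\subsection{Lower Bound}\label{sec:chain}

Our second core is a chain of $m$ short directions of negative curvature followed by two long ones. The negative curvature of each direction after the first is cancelled in a slab of width of order $\delta$, which hides it from random probes. The cancellation is removed as the preceding coordinate moves a distance $r\approx\sqrt\delta$, before that coordinate's own negative curvature ends. Thus, some direction has curvature close to $-1$ at every point.

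Let $0<\delta\le\delta_0$, where $\delta_0$ is a sufficiently small absolute constant, and put
\[
\Lambda:=\log(1/\delta),\qquad r:=\sqrt\delta\,\Lambda,\qquad\br t:=\max\{|t|,\delta\}.
\]
We use three even functions. At a breakpoint, a bound on a derivative refers to both one-sided derivatives.

The \emph{gate} is $a(t):=\zeta(t/r)^2$. It satisfies
\begin{equation}\label{eq:gate}
|a^{(i)}|\le Cr^{-i}\quad(i\le3)\qquad\text{and}\qquad(a')^2\le Ca/r^2.
\end{equation}

The \emph{mask} is $M:=aM_0$, where $M_0(0)=M_0'(0)=0$ and $M_0''(t)=\delta/\br t$. It equals $t^2/2$ for $|t|\le\delta$. For $|t|\le r$, we have $|M_0'(t)|\le\delta(1+\log(r/\delta))\le\delta\Lambda=r^2/\Lambda$. Hence, by the product rule,
\begin{align}
&|M^{(i)}(t)|\le Cr^{3-i}/\Lambda&&\text{if $i\le1$, or if $i\le3$ and $|t|\ge r/2$},\label{eq:mask1}\\
&M''(t)=\delta/\br t,\quad|M'''(t)|\le M''(t)/\br t&&\text{if $|t|<r/2$}.\label{eq:mask2}
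\end{align}

The \emph{wall} is the even function $W$ with $W(0)=0$ and $W''=w$, where now
\[
w(t):=\begin{cases}
-\max\{0,t-\delta\}&\text{if }0\le t\le r,\\
\min\{1,\ \delta-2r+re^{t/r-1}\}&\text{if }t\ge r.
\end{cases}
\]
It vanishes for $|t|\le\delta$, and $w(t)=1$ for $|t|\ge r\Lambda$. One checks directly that
\begin{equation}\label{eq:wall}
-r\le w\le1,\qquad|w'|\le2+w/r,\qquad|W'(t)-t|\le2r\Lambda.
\end{equation}

Let $U=[u_1,\dots,u_{m+2}]$ have orthonormal columns and write $y_k:=u_k^Tx$. For $k\ge2$, let $k^-:=\min\{k-1,m\}$ be the predecessor of $k$. Define
\begin{equation}\label{eq:core2}
F(x):=-\frac12\sum_{k=1}^{m+2}y_k^2+\sum_{k=1}^mW(y_k)+\sum_{k=2}^{m+2}a(y_{k^-})M(y_k).
\end{equation}
The Hessian of $F$ changes at a rate as large as $1/\delta$. The next lemma shows that the leftmost eigenvalue does not. The reason is that a leftmost eigenvector has very little weight on the coordinates where the rapid changes occur.

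\begin{lemma}\label{lem:core2}
The function \eqref{eq:core2} is a core. On $\mathbb B$, the function $\nu:=\lambda_{\min}(A)$ is at most $\delta$ and is $C$-Lipschitz. Consequently, the capped Hessian $H_0$ of the resulting $f$ is $C$-Lipschitz on $\R^n$.
\end{lemma}

\begin{proof}
Fix $x\in\mathbb B$. Let $w_k:=w(y_k)$ for $k\le m$ and $w_k:=0$ otherwise. Let $\Kcal:=\{k\ge2:|y_k|<r/2\}$ and, for $k\in\Kcal$, let
\[
\rho_k:=a(y_{k^-})M''(y_k)=a(y_{k^-})\delta/\br{y_k}\in[0,1].
\]
Then
\begin{equation}\label{eq:A}
A=\sum_kw_ku_ku_k^T+\sum_{k\in\Kcal}\rho_ku_ku_k^T+(I-UU^T)+\beta xx^T+USU^T,
\end{equation}
where $S$ collects the remaining second derivatives of the last sum in \eqref{eq:core2}. Each row of $S$ has at most four nonzero entries. By \eqref{eq:gate} and \eqref{eq:mask1}, each entry is at most $Cr/\Lambda$ in absolute value. Thus $\|S\|\le r/4$ for small $\delta_0$. In particular, $\|\nabla^2F\|\le2$, so $F$ is a core.

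\emph{The bound $\nu\le\delta$.} If $|y_j|\ge r$ for all $j\le m$, then $\nabla^2F+I$ annihilates $u_{m+1}$ and $u_{m+2}$. A nonzero combination of these vectors is orthogonal to $x$, so $\nu\le0$. Otherwise, let $j\le m$ be the first index with $|y_j|<r$. Its mask is absent or multiplied by zero, so
\[
u_j^TAu_j=w(y_j)+\beta y_j^2+a''(y_j)\sum_{k:\,k^-=j}M(y_k).
\]
The first term is at most $\delta-|y_j|$, and the second is at most $|y_j|/2$. The third vanishes if $|y_j|\le r/2$, and otherwise is at most $Cr/\Lambda\le|y_j|/2$. Hence $\nu\le\delta$.

\emph{The weights of an eigenvector.} Let $v$ be a unit eigenvector for $\nu$, and write $v_k:=u_k^Tv$. The three middle terms in \eqref{eq:A} are positive semidefinite, so $\sum_kw_kv_k^2\le\delta+r/4\le r$. With \eqref{eq:wall}, this gives
\begin{equation}\label{eq:weight1}
\sum_{k\le m}|w'(y_k)|v_k^2\le3.
\end{equation}
For $k\in\Kcal$, the gate is constant near $y_k$. The $k$th row of the eigenvalue equation is therefore
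\[
(\rho_k+w_k-\nu)v_k=-a'(y_{k^-})M'(y_k)v_{k^-}-\beta y_k\,x^Tv.
\]
Here, $w_k-\nu\ge-2\br{y_k}$ and $\beta|x^Tv|\le C$. In addition,
\[
\big(a'(y_{k^-})M'(y_k)\big)^2\le Ca(y_{k^-})\,\delta^2\Lambda^2/r^2=C\rho_k\br{y_k}.
\]
Multiplying the row by $v_k$ and applying Young's inequality gives
\[
\rho_kv_k^2\le C\br{y_k}|v_k|+\tfrac12\rho_kv_k^2+C\br{y_k}v_{k^-}^2,
\]
and so
\begin{equation}\label{eq:weight2}
\rho_kv_k^2\le C\br{y_k}(|v_k|+|v_{k^-}|)\quad\text{for all }k\in\Kcal.
\end{equation}

\emph{Lipschitz continuity.} Move $x$ at unit speed along a segment in $\mathbb B$. Both $A$ and $\nu$ are Lipschitz along it, with constants that a priori depend on $\delta$. Wherever both are differentiable, $\dot\nu=v^T\dot Av$, since for fixed $v$ the nonnegative function $v^TAv-\nu$ vanishes at the current point. It suffices to bound this quantity by $C$.

The term $\beta xx^T$ contributes at most $C$, and the walls contribute at most $3$ by \eqref{eq:weight1}. With $j=k^-$, the term $a(y_j)M(y_k)$ contributes
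\begin{equation}\label{eq:third}
\dot y_j\big(a'''Mv_j^2+2a''M'v_jv_k+a'M''v_k^2\big)
+\dot y_k\big(a''M'v_j^2+2a'M''v_jv_k+aM'''v_k^2\big).
\end{equation}
By \eqref{eq:gate} and \eqref{eq:mask1}, the products $a'''M$ and $a''M'$ are bounded by $C$. If $k\notin\Kcal$, then so are $a'M''$ and $aM'''$. If $k\in\Kcal$, then \eqref{eq:gate}, \eqref{eq:mask2}, and \eqref{eq:weight2} give
\[
|aM'''|v_k^2\le\frac{\rho_kv_k^2}{\br{y_k}}\le C(|v_j|+|v_k|)
\qquad\text{and}\qquad
(a'M''v_k)^2\le\frac{C\delta}{r^2}\cdot\frac{\rho_kv_k^2}{\br{y_k}}\le C.
\]
In either case, \eqref{eq:third} is at most $C(|\dot y_j|+|\dot y_k|)(|v_j|+|v_k|)$ in absolute value. Each index belongs to at most three pairs $(k^-,k)$, so the Cauchy--Schwarz inequality bounds the sum over $k$ by $C$.

Finally, $H_0=(\kappa-1+\nu)_-I$ on $\mathbb B$, and $H_0$ vanishes outside the interior of $\mathbb B$ by Lemma~\ref{lem:shell}.
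\end{proof}

\begin{theorem}\label{thm:chain}
Suppose that \eqref{eq:regime} holds, $n\ge2$, and $n/\log n\ge C_*Q$. Let $m$ be a positive integer with
\[
m\le c_*\sqrt{nQ}\,/\log^{9/2}n.
\]
For every randomized algorithm, there is a function in $\Fcal_0$ for which, with probability at least $\frac34$, none of $x_1,\dots,x_m$ is $(\epsilon_g,\epsilon_H)$-stationary.
\end{theorem}

\begin{proof}
Use the core \eqref{eq:core2} with $R$ from \eqref{eq:scale}, a uniformly random $U$, and $\delta:=16R\sqrt{\log n/n}$. For large $C_*$, we have $\delta\le\delta_0$ and $\Lambda\le\log n$. For small $c_*$,
\[
m+2\le3m\le\min\Big\{\frac n2,\ \frac{R^2}{144\,\delta\Lambda^4}\Big\}.
\]
If $|y_{m+1}|<\delta$ and $|y_{m+2}|<\delta$, then \eqref{eq:gate}, \eqref{eq:mask1}, and \eqref{eq:wall} give $|u_k^T\nabla F(x)|\le3r\Lambda$ for all $k$. Thus,
\[
\|\nabla F(x)\|\le3\sqrt{m+2}\,r\Lambda\le R/4.
\]
By Lemmas~\ref{lem:shell} and~\ref{lem:core2}, such a point is not $(\frac R4,\frac14)$-stationary.

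For $k\le m$, let $f_k$ be defined like $f$, with all three sums in \eqref{eq:core2} ending at $k$. It depends only on $u_1,\dots,u_k$. Suppose that $|y_i|<\delta$ for all $i\ge k$. Then, for each $i>k$, the wall term vanishes and $a(y_{i^-})M(y_i)=y_i^2/2$. Hence $f_k=f$ near $x$. The same is true if $\|x\|>4R$.

Run the algorithm, answering its $k$th point according to $f_k$. Given the seed and $u_1,\dots,u_{k-1}$, the point $x_k$ is fixed. Each $u_i$ with $i\ge k$ is then uniform on the unit sphere of a subspace of dimension at least $n/2$. A uniform unit vector $u\in\R^d$ satisfies $\mathbb P[|u^Te|\ge s]\le2e^{-ds^2/2}$ whenever $\|e\|\le1$ \cite[Lemma~2.2]{Ball}. Therefore,
\[
\mathbb P\big[\|x_k\|\le4R\ \text{and}\ |u_i^Tx_k|\ge\delta\big]\le2\exp\Big(-\frac{n\delta^2}{64R^2}\Big)=2n^{-4}.
\]
There are at most $n^2$ pairs $(k,i)$, so with probability at least $\frac34$ none of these events occurs. In that case, the run coincides with the run on $f$, and none of its first $m$ points is $(\frac R4,\frac14)$-stationary. Averaging over $U$ and applying \eqref{eq:scale} completes the proof.
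\end{proof}

\section{Conclusion}

The dimension-free guarantee of Curtis and Robinson extends, for exact eigenvector steps, to functions whose Hessian is Lipschitz only in a window at the left end of its spectrum. For a window of relative width $\theta>0$, the curvature term in the complexity is of order $\sigma^2\Delta\theta^{-2}\epsilon_H^{-3}$. In sufficiently high dimension, this term is optimal among all algorithms that use local information. When the window closes, second-order stationarity remains tractable, but at a cost that must grow polynomially with $n$. At fixed small tolerances, we have placed the randomized complexity between $\sqrt n/\log^{9/2}n$ and $n^{5/2}$, up to constants. Determining its exponent remains open.

\end{document}
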